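# On the Price of Removing the Approximation Bias in Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for actor-critic with a linear TD(0) critic stop at an error floor set by the critic's approximation error $\mathcal E$. Known general ways past this floor need either long trajectories or a number of policy evaluations that grows with the number of policy parameters. We show that neither is necessary. Under the infinite-horizon average reward setting, we give an actor-critic algorithm that sees only independent one-step transitions and reaches $\|\nabla J\|^2\le\varepsilon$ for any $\varepsilon\le\mathcal E$. It makes $\widetilde O(\mathcal E/\varepsilon+\Delta\sqrt{\mathcal E}\,\varepsilon^{-3/2})$ critic calls, where $\Delta$ is the initial optimality gap. This bound does not depend on the number of states, actions or policy parameters. We prove that the exponent of $\varepsilon$ is optimal, and that the entire bound is optimal up to logarithms when $\sqrt{\varepsilon\mathcal E}\lesssim\Delta\le\mathcal E$. We also determine the dimension-free sample complexity below a fixed floor: it is $\widetilde\Theta(\varepsilon^{-7/2})$ for Lipschitz scores and $\widetilde\Theta(\varepsilon^{-9/2})$ for scores that are only bounded.

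## 1 Introduction

Actor-critic methods [Konda and Tsitsiklis, 2000] can learn from single transitions, because a critic summarizes the future. The cost is that the actor inherits the critic's errors. For the average reward problem with a linear TD(0) critic, Qiu et al. [2019] bound the averaged squared policy gradient by a vanishing term plus the approximation error $\mathcal E_{\rm approx}$, which they call irremovable. Later analyses reduce the sample complexity to $\widetilde O(\varepsilon^{-2})$ but keep an error floor [Xu et al., 2020, Chen et al., 2021, Olshevsky and Gharesifard, 2023, Chen and Zhao, 2023].

We ask what it costs to go below this floor with the same one-step data. In the bilevel formulation of Qiu et al. [2019], the lower level returns two objects: a value parameter $\omega^*(\theta)$, which carries approximation error, and the average reward $\mu^*(\theta)$, which carries none. This suggests using the second to repair the first. There are two obstacles. First, the average reward is one number, while the gradient bias is a vector with as many coordinates as the policy has parameters. Second, the bias changes whenever the actor moves.

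A bounded score function overcomes both. It confines the bias, up to the target accuracy, to $O(\mathcal E/\varepsilon)$ leading eigendirections of the Fisher matrix. Moreover, a measured bias can be stored as a correction to the critic. In that form it remains useful for about $\sqrt{\mathcal E/\varepsilon}$ actor steps, however quickly the eigendirections rotate.

**Main Contribution.** **(1)** We remove the approximation bias with an amortized $\widetilde O(\sqrt{\mathcal E/\varepsilon})$ critic calls per actor step, in any dimension. **(2)** We prove lower bounds for all algorithms using this data. They give the optimal exponents of $\varepsilon$ for both critic calls and samples. **(3)** We deduce that derivative-free policy search, given reward-free samples, takes $\widetilde\Theta(\varepsilon^{-3/2})$ objective evaluations however large the policy is.

**Related Work.** Wang et al. [2024] eliminate the floor with compatible features and multi-step TD. Their method needs trajectory segments whose length grows with the accuracy. Wen et al. [2021] correct the bias with a second critic, which must itself be represented accurately. Finite differences in $m$ parameters need no critic, but the standard bounds are $O(m/\varepsilon)$ exact evaluations [Nesterov and Spokoiny, 2017] or $O(m^2/\varepsilon^3)$ noisy ones [Vemula et al., 2019]. Yue et al. [2023] and Malladi et al. [2023] weaken the dependence on $m$ when the Hessian has small effective dimension, which we do not assume. Maheswaranathan et al. [2019] use biased gradients to guide random search. We know of no earlier dimension-free guarantee without a floor in our sampling model.

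Several tools are borrowed. The corrections use compatible features [Sutton et al., 2000] and the clipped boosting update of Hébert-Johnson et al. [2018]. The lower bound uses smooth gates in the style of Arjevani et al. [2023], hidden state identities in the spirit of Foster et al. [2022], and the mixture comparison of Kakade and Ng [2004]. Each of its blocks is a linear bandit problem of the kind studied by Shamir [2013].

## 2 Background

Consider a Markov decision process (MDP) with finite spaces $\mathcal S$ and $\mathcal A$, an unknown kernel $\mathbb P$, and rewards $|r(s,a,s')|\le r_{\max}$. The policies $\pi_\theta(a|s)>0$, $\theta\in\mathbb R^m$, are known and continuously differentiable in $\theta$. For a transition $z=(s,a,s')$, write $\psi_\theta(z)=\nabla\log\pi_\theta(a|s)$.

**Assumption 2.1** (Geometric Mixing)**.** *Each $\pi_\theta$ induces an irreducible chain with stationary law $d^{\pi_\theta}$. From every initial state, the law of $s_t$ is within $C_{\rm mix}\alpha^t$ of $d^{\pi_\theta}$ in total variation, where $\alpha<1$.*

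Let $\Upsilon_\theta$ be the stationary law of $z$, and let $\|\cdot\|_\theta$ be the norm of $L^2(\Upsilon_\theta)$. Define
$$J(\theta)=\mathbb E_{\Upsilon_\theta}[r],\qquad V_\theta(s)=\sum_{t\ge0}\mathbb E[r(z_t)-J(\theta)\mid s_0=s],\qquad Q_\theta(z)=r(z)-J(\theta)+V_\theta(s').$$

**Assumption 2.2.** *We have $\|\psi_\theta(z)\|\le G_\pi$, and $\nabla J$ is $\rho$-Lipschitz. The features satisfy $\|\phi(s)\|\le1$. The matrix $A_\theta=\mathbb E_{\Upsilon_\theta}[\phi(s)(\phi(s)-\phi(s'))^\top]$ satisfies $\lambda_{\min}(A_\theta+A_\theta^\top)\ge\overline\lambda>0$.*

These conditions are all assumed by Qiu et al. [2019]. We also let $L\in[1,\infty]$ bound the Lipschitz constant of $\theta\mapsto\psi_\theta(z)$. Taking $L=\infty$ adds no assumption.

The TD(0) solution and its error are
$$\omega^*(\theta)=A_\theta^{-1}\mathbb E_{\Upsilon_\theta}[\phi(s)(r-J(\theta))],\qquad \mathcal E_{\rm approx}=\sup_\theta\mathbb E_{s\sim d^{\pi_\theta}}\big(V_\theta(s)-\phi(s)^\top\omega^*(\theta)\big)^2 .$$
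This uses the stationary weighting of Chen and Zhao [2023]. It is at most the unweighted error used by Qiu et al. [2019].

A **critic call** chooses a parameter $\theta$ and a batch size, and receives that many independent transitions from $\Upsilon_\theta$ with their rewards. This is the usual i.i.d. model of actor-critic. It supplies the data needed to estimate $J(\theta)$ and $\omega^*(\theta)$.

Given an initial point $\theta_0$ with $\sup J-J(\theta_0)\le\Delta$, an **$\varepsilon$-solution** is a point $\theta$ with
$$\|\nabla J(\theta)\|^2\le\varepsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0).$$
The second condition prevents making the gradient small by saturating a softmax at a bad policy.

In upper bounds, $\lesssim$ hides factors polynomial in $r_{\max},G_\pi,\rho,C_{\rm mix},(1-\alpha)^{-1}$ and $1/\overline\lambda$. The notation $\widetilde O$ also hides logarithms of $1/\varepsilon$ and of the inverse failure probability. Neither hides $m$, $|\mathcal S|$, $|\mathcal A|$ or $L$.

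## 3 Bias-Corrected Actor-Critic Algorithm

We first state the policy gradient theorem together with the regularity that the algorithm uses. We then describe the actor and critic steps.

**Lemma 3.1.** *There is a constant $1\le K\lesssim1$ that bounds $|r|$, $|Q_\theta|$, $\|\psi_\theta\|$ and $\rho$, such that*
$$\nabla J(\theta)=\mathbb E_{\Upsilon_\theta}[Q_\theta\psi_\theta],\qquad \|Q_\theta-Q_{\theta'}\|_\infty\le K\|\theta-\theta'\|,\qquad \big\|\sqrt{\Upsilon_\theta}-\sqrt{\Upsilon_{\theta'}}\big\|_2\le K\|\theta-\theta'\|. \tag{1}$$

The proof is in Supplementary Material §A.

A critic is a function $q$ of the transition with values in $[-K,K]$. It predicts the gradient $g=\mathbb E_{\Upsilon_\theta}[q\psi_\theta]$. Let $F=\mathbb E_{\Upsilon_\theta}[\psi_\theta\psi_\theta^\top]$. By Cauchy–Schwarz,
$$|x^\top(\nabla J(\theta)-g)|\le\|Q_\theta-q\|_\theta\sqrt{x^\top Fx}. \tag{2}$$
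Since $\operatorname{tr}F\le K^2$, the $i$-th eigenvalue of $F$ is at most $K^2/i$. Hence only the leading eigendirections can carry a large bias.

Fix $\mathcal E\in[\varepsilon,1]$ with $\mathcal E\ge\min\{\mathcal E_{\rm approx},1\}$. The choice $\mathcal E=1$ is always valid. Set
$$\eta=\sqrt\varepsilon,\qquad \beta=\sqrt{\mathcal E},\qquad p=\lceil\log_2(2048K^4\mathcal E/\varepsilon)\rceil,\qquad \tau=\frac{\eta}{40\sqrt p}.$$
Let clip denote truncation to $[-K,K]$, and let $\Pi_U$ be the orthogonal projection onto a subspace $U$. The routine $\mathrm{Probe}(\theta,U)$ returns a vector of $U$ within $\tau$ of $\Pi_U\nabla J(\theta)$.

---

**Algorithm 1** Bias-Corrected Actor-Critic

Set $\theta=\theta_0$ and repeat the following round.

1. **Linear critic.** In the first round, and whenever $\lceil\beta/\eta\rceil$ actor steps have occurred since the last reset, compute $(\widehat\mu,\widehat\omega)$ with $|\widehat\mu-J(\theta)|+\|\widehat\omega-\omega^*(\theta)\|\le\beta$, and reset
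$$q(z)=\operatorname{clip}\big(r(z)-\widehat\mu+\phi(s')^\top\widehat\omega\big).$$
2. Form empirical means $\widehat g,\widehat F$ with $\|\widehat g-g\|\le\tau$ and $\|\widehat F-F\|\le K^22^{-p}$.
3. If $\|\widehat g\|>\eta/2$, list the single subspace $U_0=\operatorname{span}(\widehat g)$. Otherwise list $U_0,\dots,U_{p-1}$, where $U_k$ is spanned by eigenvectors number $2^k,\dots,2^{k+1}-1$ of $\widehat F$, in order of decreasing eigenvalue. Skip zero subspaces.
4. **Correction.** For each listed $U_k$ in order, compute $b=\mathrm{Probe}(\theta,U_k)-\Pi_{U_k}\widehat g$. At the first $k$ with $\|b\|>3\tau$, set
$$q\leftarrow\operatorname{clip}\Big(q+\frac{2^k\tau}{2K^2}\,\psi_\theta^\top\frac b{\|b\|}\Big)$$
and begin the next round.
5. **Actor.** If $\|\widehat g\|\le\eta/2$, return $\theta$. Otherwise set $\theta\leftarrow\theta+\dfrac{\eta}{4K}\dfrac{\widehat g}{\|\widehat g\|}$.

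---

### 3.1 Actor Step

When the critic proposes an ascent direction, the algorithm checks only that direction. The check yields either an improved policy or an improved critic. The larger Fisher subspaces are examined only when the critic reports stationarity.

### 3.2 Critic Step

Line 1 is ordinary linear policy evaluation, and any solver of the TD(0) equations can be used. Each correction in line 4 uses the score at the parameter where it was made. The critic is stored as a list of these updates, so states are never enumerated.

A probe compares average rewards at nearby parameters. We use two implementations.

**Proposition 3.2.** *Let $d=\dim U\le2^{p-1}$. With high probability, $\mathrm{Probe}(\theta,U)$ can be implemented with either*

*(a) $d+1$ critic calls, each of size $\widetilde O(d^2\varepsilon^{-2})$; or*

*(b) $\widetilde O(d\,\varepsilon^{-2}\min\{d,L^2\})$ samples in total.*

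See §B for the proof. For Lipschitz scores, (b) is linear in $d$, whereas the usual cost of noisy finite differences is quadratic.

## 4 Theoretical Results

An *epoch* consists of the rounds between two resets. We call a run *accurate* if all its estimates meet their stated tolerances.

**Lemma 4.1** (Progress of the Critic)**.** *In an accurate run, $\|Q_\theta-q\|_\theta\le4K\beta$ throughout. In each epoch, the sum of $2^k$ over all corrections is at most $32K^4\mathcal E/\tau^2$.*

The reason is that a correction found in a subspace of dimension $2^k$ reduces the squared critic error in proportion to $2^k$. Define
$$\mathcal N=\frac{\mathcal E}{\varepsilon}+\frac{\Delta}{\varepsilon}\sqrt{\frac{\mathcal E}{\varepsilon}} .$$

**Theorem 4.2** (Convergence without Approximation Bias)**.** *Under Assumptions 2.1 and 2.2, for any $\delta\in(0,1)$, Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\delta$, at the following cost.*

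*(a) With the first probe, the number of critic calls is $\lesssim\mathcal N\log(2\mathcal E/\varepsilon)$. Each batch has size polynomial in $1/\varepsilon$ and $\log(1/\delta)$.*

*(b) With the second probe, the total number of samples is $\widetilde O\big(\mathcal N\varepsilon^{-2}\min\{L^2,\mathcal E/\varepsilon\}\big)$.*

Both statements are proved in §C. The next theorem applies to every adaptive randomized algorithm, even one that knows the reward function and has unlimited computation.

**Theorem 4.3** (Lower Bounds)**.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\varepsilon\le1/2$ and*
$$C_1\varepsilon\log(1/\varepsilon)\le\mathcal E\le1,\qquad C_1\sqrt{\varepsilon\mathcal E}\le\Delta\le\mathcal E,\qquad \mathcal E^{-1/2}\le L\le\infty .$$
*Consider all two-action instances with $r_{\max}=G_\pi=\rho=1$, $\overline\lambda=1/3$, $C_{\rm mix}=2$, $\alpha=0.96$, $L$-Lipschitz scores, $\mathcal E_{\rm approx}\le\mathcal E$, and initial gap at most $\Delta$. Suppose an algorithm uses at most $M$ critic calls and $N$ samples, and returns an $\varepsilon$-solution with probability at least $1/2$ on each instance. Then*
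$$M\ge\frac{c_1\mathcal N}{\log(N+1)},\qquad N\ge c_1\,\mathcal N\Big(\frac{\mathcal E}{\varepsilon}\Big)^2\min\{L^2,\varepsilon^{-1}\}.$$

The proof is in §D. The two theorems have the following consequences.

- **Price of the bias:** Exact gradient ascent takes $O(\Delta/\varepsilon)$ steps. An inexact critic multiplies this count by about $\sqrt{\mathcal E/\varepsilon}$, where coordinate differences would multiply it by $m$. In the range of Theorem 4.3, this is optimal up to logarithms among algorithms with polynomial sample size. In particular, when $\Delta=\mathcal E$, going a factor $R$ below the floor costs $\widetilde\Theta(R^{3/2})$ calls.
- **Optimal rates:** Fix any $\mathcal E,\Delta>0$ and let $\varepsilon\to0$. Theorem 4.3 applies with gap $\min\{\Delta,\mathcal E\}$. The optimal number of calls is therefore $\widetilde\Theta(\varepsilon^{-3/2})$. For $L\ge\mathcal E^{-1/2}$, the minimax sample complexity is
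$$\widetilde\Theta\big(\varepsilon^{-7/2}\min\{L^2,\varepsilon^{-1}\}\big).$$
- **Influence of restarting:** On a trajectory, $Q_\theta$ can be replaced by a sum of $O(\log(1/\varepsilon))$ consecutive rewards, and minibatch policy gradient uses $\widetilde O(\varepsilon^{-2})$ transitions. Below the floor, independent sampling thus costs a polynomial factor.
- **What remains open:** We do not determine the dependence on $\mathcal E$ of the sample complexity, or of the call complexity when $\Delta\gg\mathcal E$.

The upper bound uses the MDP only through Lemma 3.1 and the reset. It therefore extends to objectives that can only be evaluated as a whole.

**Corollary 4.4** (Derivative-Free Policy Search)**.** *Let $|J|\le K$ have a $K$-Lipschitz gradient. Suppose (1) holds for laws $\Upsilon_\theta$ on a finite set that can be sampled, known vectors $\|\psi_\theta\|\le K$, and unknown functions $|Q_\theta|\le K$. Then $O_K(\varepsilon^{-3/2}\log(2/\varepsilon))$ evaluations of $J$, each to $O_K(\log(2/\varepsilon))$ bits, suffice to find an $\varepsilon$-solution with high probability. Conversely, for $K=1$ and small $\varepsilon$, success probability $1/2$ requires $\Omega(\varepsilon^{-3/2}/B)$ evaluations of $B$ bits each in the worst case.*

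See §E for the proof.

# Supplementary Material

We use one concentration inequality [Pinelis, 1994, Theorem 3.5]. For i.i.d. vectors in a Hilbert space with $\|X_i\|\le B$,
$$\Pr\Big(\Big\|\frac1n\sum_{i\le n}X_i-\mathbb EX_1\Big\|>t\Big)\le2e^{-nt^2/(8B^2)}. \tag{3}$$
For matrices we apply it in the Frobenius norm.

## A Proof of Lemma 3.1

Let $P$ be the transition matrix of the chain $(z_t)$ on triples with $\mathbb P(s'|s,a)>0$. Its stationary law $\Upsilon$ is positive. Put $P_\infty=\mathbf 1\Upsilon^\top$ and $D=\sum_{t\ge0}(P^t-P_\infty)$.

For $t\ge1$, the operator $P^t-P_\infty$ has norm at most $2C_{\rm mix}\alpha^{t-1}$ on $L^\infty$ and at most $2$ on $L^1(\Upsilon)$. By Riesz–Thorin, its norm on $L^2(\Upsilon)$ is at most $2(C_{\rm mix}\alpha^{t-1})^{1/2}$. Thus $D$ has norm at most some $t_0\lesssim1$ on both $L^\infty$ and $L^2(\Upsilon)$. We have
$$Q=Dr,\qquad D\mathbf 1=0,\qquad \Upsilon^\top D=0,\qquad (I-P)D=D(I-P)=I-P_\infty .$$
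In particular, $\|Q\|_\infty\le t_0r_{\max}$.

Both $\Upsilon$ and $Q$ are unique solutions of linear systems with $C^1$ coefficients, so they are $C^1$ in $\theta$. Let a dot denote differentiation in a unit direction $x$. Then $\dot P=P\operatorname{diag}(\psi^\top x)$. Differentiating $\Upsilon^\top(I-P)=0$ and multiplying by $D$ gives, for every $f$,
$$\dot\Upsilon^\top f=\mathbb E_\Upsilon[(\psi^\top x)\,Df].$$
Taking $f=r$ proves the gradient formula. Taking $f=\dot\Upsilon/\Upsilon$ gives $\|f\|_\theta^2\le G_\pi t_0\|f\|_\theta$. So the derivative of $\sqrt\Upsilon$ has Euclidean norm at most $G_\pi t_0/2$.

Finally, differentiate $(I-P)Q=r-J\mathbf 1$ and $\Upsilon^\top Q=0$. This gives $\dot Q=D\dot PQ-(\dot\Upsilon^\top Q)\mathbf 1$, so $\|\dot Q\|_\infty\le2t_0G_\pi\|Q\|_\infty$. Integrating along segments completes the proof. ∎

## B Proof of Proposition 3.2

**Part (a).** Take forward differences along an orthonormal basis of $U$, with step $h=\tau/(K\sqrt d)$. By (3), each of the $d+1$ average rewards can be estimated within $\tau^2/(4Kd)$ from $\widetilde O(d^2\varepsilon^{-2})$ samples. Each coordinate then has error at most $Kh/2+\tau^2/(2Kdh)=\tau/\sqrt d$.

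**Part (b), quadratic bound.** Let $v$ be uniform on the unit sphere of $U$, and $w$ uniform on its unit ball. Draw $z\sim\Upsilon_{\theta+hv}$. The divergence theorem gives the identity of Flaxman et al. [2005]:
$$\mathbb E\Big[\frac dh\,r(z)\,v\Big]=\Pi_U\,\mathbb E_w\nabla J(\theta+hw). \tag{4}$$
By (3), this vector can be estimated within $t$ from $\widetilde O(d^2/(ht)^2)$ samples. Taking $h=\tau/(2K)$ and $t=\tau/2$ gives a probe of cost $\widetilde O(d^2\varepsilon^{-2})$.

**Part (b), linear bound.** Let $L<\infty$. We show that the smoothing bias in (4) is itself concentrated on a small subspace, which permits a larger $h$.

Put $\theta'=\theta+hw$, and use primes for quantities at $\theta'$. For a unit vector $x$, let $f=\psi_\theta^\top x$ and $f'=\psi_{\theta'}^\top x$. Then
$$x^\top(\nabla J'-\nabla J)=\sum_z\Upsilon'Q'(f'-f)+\sum_z(\Upsilon'-\Upsilon)Q'f+\sum_z\Upsilon(Q'-Q)f .$$
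Factor $\Upsilon'-\Upsilon$ as a difference of squares. By (1) and Cauchy–Schwarz, the absolute value is at most
$$K\|f'-f\|_{\theta'}+K^2h(\|f\|_{\theta'}+\|f\|_\theta)+Kh\|f\|_\theta .$$
Averaging over $w$ gives
$$\big|x^\top(\mathbb E_w\nabla J'-\nabla J)\big|\le\sqrt6\,K^2h\sqrt{x^\top\Sigma x}. \tag{5}$$
Here, with $z\sim\Upsilon_\theta$ and $z'\sim\Upsilon_{\theta'}$,
$$\Sigma=\mathbb E\Big[\psi_\theta(z)^{\otimes2}+\psi_\theta(z')^{\otimes2}+h^{-2}\big(\psi_{\theta'}(z')-\psi_\theta(z')\big)^{\otimes2}\Big].$$
The matrix inside this expectation is observable and positive semidefinite. Its trace is at most $\Lambda=2K^2+L^2$.

Set $\tau'=\tau/\sqrt p$ and $h=\tau'\sqrt{d/\Lambda}/(9K^2)$. Estimate (4) within $\tau'/2$, using $\widetilde O(dL^2\varepsilon^{-2})$ samples. Form an empirical mean $\widehat\Sigma$ within $\Lambda/d$ of $\Sigma$. This takes $\widetilde O(d^2)$ samples, which is of lower order because $d\lesssim1/\varepsilon$.

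Let $U'\subset U$ be spanned by the top $\lfloor d/2\rfloor$ eigenvectors of the compression of $\widehat\Sigma$ to $U$. Every unit $x\in U\cap U'^\perp$ satisfies $x^\top\Sigma x\le3\Lambda/d$. By (5), the bias on $U\cap U'^\perp$ has norm at most $\tau'/2$. We have therefore measured that component of $\nabla J(\theta)$ within $\tau'$.

Repeat the procedure on $U'$. There are at most $p$ levels, and their dimensions sum to at most $2d$. The measured components are orthogonal, so their sum has error at most $\tau'\sqrt p=\tau$. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Write $e=\|Q_\theta-q\|_\theta$. Clipping never increases $e$, since $|Q_\theta|\le K$.

After a reset, $e\le2\beta$ if $\mathcal E\ge\mathcal E_{\rm approx}$. Otherwise $\beta=1$ and $e\le2K$. In both cases $e\le2K\beta$.

Every unit vector $x$ in a listed subspace $U_k$ satisfies
$$x^\top Fx\le2K^22^{-k}. \tag{6}$$
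For the eigenspaces, this follows from $\operatorname{tr}\widehat F\le K^2$ and the accuracy of $\widehat F$. For $\operatorname{span}(\widehat g)$, it follows from $\|F\|\le K^2$.

At a correction, let $x=b/\|b\|$ and $\gamma=2^k\tau/(2K^2)$. Then
$$\mathbb E_{\Upsilon_\theta}[(Q_\theta-q)\psi_\theta^\top x]=x^\top(\nabla J-g)\ge\|b\|-2\tau>\tau .$$
By (6), the correction decreases $e^2$ by at least
$$2\gamma\tau-2\gamma^2K^22^{-k}=\frac{2^k\tau^2}{2K^2}. \tag{7}$$

For fixed $q$, (1) shows that $e=\|\sqrt{\Upsilon_\theta}(Q_\theta-q)\|_2$ is $3K^2$-Lipschitz in $\theta$. An epoch has at most $2\beta/\eta$ actor steps, each of length $\eta/(4K)$. Together they increase $e$ by at most $3K\beta/2$. Hence $e\le4K\beta$ throughout, and they increase $e^2$ by at most $12K^2\mathcal E$ in total.

The decreases (7) in one epoch therefore sum to at most $4K^2\mathcal E+12K^2\mathcal E$. This proves the lemma. ∎

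**Proof of Theorem 4.2.** First consider an accurate run.

*Actor steps.* Let $x=\widehat g/\|\widehat g\|$ be the direction of an actor step. No correction occurred in that round, so $x^\top\nabla J\ge\eta/2-4\tau\ge\eta/4$. By smoothness, the step increases $J$ by at least $\varepsilon/(32K)$. Thus $J$ never decreases. There are at most $32K\Delta/\varepsilon$ actor steps and at most $1+32K\Delta/\sqrt{\varepsilon\mathcal E}$ epochs. By Lemma 4.1, the run terminates.

*Output.* In the last round, $\|\Pi_{U_k}(\nabla J-\widehat g)\|\le4\tau$ for every $k<p$. Let $U_p$ be the orthogonal complement of these subspaces. Inequality (6) also holds on $U_p$. By (2) and Lemma 4.1,
$$\|\Pi_{U_p}(\nabla J-g)\|\le4K\beta\sqrt{2K^22^{-p}}\le\eta/8 .$$
Therefore $\|\nabla J\|\le\eta/2+4\tau\sqrt p+\tau+\eta/8<\eta$, and the output is an $\varepsilon$-solution.

*Total probed dimension.* A round ending with a correction at level $k$ probes total dimension less than $2^{k+1}$. An actor round probes dimension one. The last round probes dimension less than $2^p$. By Lemma 4.1, the number of rounds and the total probed dimension are both
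$$\lesssim\Big(1+\frac{\Delta}{\sqrt{\varepsilon\mathcal E}}\Big)\frac{p\,\mathcal E}{\varepsilon}=p\,\mathcal N .$$

*Other costs.* Line 2 takes one call of size $\widetilde O(\tau^{-2}+4^p)=\widetilde O(\varepsilon^{-2})$. For line 1, put $y=\mathbb E[\phi(s)(r-J)]$ and solve the empirical system $\widehat A\widehat\omega=\widehat y$. We have $\sigma_{\min}(A_\theta)\ge\overline\lambda/2$ and
$$\widehat\omega-\omega^*=\widehat A^{-1}\big(\widehat y-y-(\widehat A-A_\theta)\omega^*\big).$$
So one call of size $\widetilde O(1/\mathcal E)$ suffices, by (3). Every probe has $d\lesssim\mathcal E/\varepsilon$. Proposition 3.2 now gives both cost bounds.

*Probability.* The true gap is at most $2K$. The bounds above therefore give a known polynomial bound $n_*$ on the number of estimates made while the run stays accurate. Give each estimate conditional failure probability $\delta/(n_*+1)$ and take a union bound. ∎

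## D Proof of Theorem 4.3

We build an objective that hides $T$ vectors in $\mathbb R^d$, such that every solution identifies a third of them. We then realize it by an MDP in which each critic call reveals only two numbers. In this section, $O(\cdot)$ and $\asymp$ hide absolute constants.

### D.1 The Landscape

Let $d$ be odd. Take a maximal set $\mathcal U\subset\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/8$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-d/128}$ of the cube. Hence $|\mathcal U|\ge e^{d/128}$. The cones
$$\mathcal K_v=\{y\in\mathbb R^d: v^\top y>\tfrac34\|y\|\},\qquad v\in\mathcal U,$$
are disjoint, since a common point would force $\|v+v'\|>3/2$.

Fix three smooth nondecreasing functions:

- $\Gamma:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
- $S:[0,\infty)\to[0,2]$ is the identity on $[0,1]$ and is constant on $[2,\infty)$.
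- $\gamma:[-1,1]\to[-1,1]$ equals $-1$ on $[-1,3/4]$, has $\gamma'>0$ on $(3/4,1]$, and has $\gamma(1)=1$.

For $h\le1/4$ and $y\in\mathbb R^d$, define
$$\ell(y)=\big(1-\Gamma(\|y\|/h)\big)y,\qquad R(y)=\Gamma(\|y\|/h)\,S(\|y\|),\qquad B_v(y)=R(y)\big(1+\gamma(v^\top y/\|y\|)\big),$$
with $B_v(0)=0$. Then $\|\ell\|\le h$, and $B_v$ vanishes outside $\mathcal K_v$.

Let $w(y)=1-\Gamma(\|y\|)$. For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$ and $u\in\mathcal U^T$, set
$$\chi_j(x)=w(2x_j)\Big(1-\Gamma\Big(\sum_{i<j}w(x_i)\Big)\Big),$$
$$H_u(x)=\sum_{j=1}^T\Big[\chi_j(x)^2\,u_j^\top\ell(x_j)-R(x_j)+B_{u_j}(x_j)\Big].$$
If $\chi_i(x)\ne0$, then $w(x_i)=1$, so $\chi_j(x)=0$ for all $j>i$. Thus at most one gate $\chi_j$ is nonzero at any point. Also $H_u(0)=0$ and $H_u\le3T$.

**Derivative bounds.** The first two derivatives of $v^\top y/\|y\|$ have norms $O(1/\|y\|)$ and $O(1/\|y\|^2)$. Also $R(y)=O(\|y\|)$, and $R$ vanishes for $\|y\|\le h/2$. It follows that $R$, $B_v$, and $e^\top\ell$ for unit $e$ have values and gradients $O(1)$, and Hessians $O(1/h)$ in operator norm.

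Since $w\ge0$ has a bounded Hessian, $\|\nabla w\|^2=O(w)$. Therefore $\sum_{i<j}w(x_i)$ has gradient $O(1)$ wherever it is at most one. Its Hessian is block diagonal and $O(1)$. So $\chi_j$ and its first two derivatives are $O(1)$.

Suppose smooth functions are nonzero on pairwise disjoint sets. If one of them has a nonzero value, gradient or Hessian at a point, it is nonzero on a dense subset of a neighborhood. The others then vanish on that neighborhood. Hence any signed sum obeys the same derivative bounds as its terms.

This observation applies to the gated part of $H_u$. The remaining part has a block diagonal Hessian. Therefore $\|\nabla^2H_u\|=O(1/h)$.

**Lemma D.1.** *There are absolute constants $c_0>0$ and $h_0\in(0,1/4]$ such that the following holds for $h\le h_0$. If $\|\nabla H_u(x)\|<c_0$ and $H_u(x)\ge0$, then $x_j\in\mathcal K_{u_j}$ for at least $T/3$ indices $j$.*

*Proof.* First consider one block, $\Psi_v=v^\top\ell-R+B_v$. For $0<\|y\|\le1$, put $\lambda=\|y\|/h$ and $t=v^\top y/\|y\|$. With $\Gamma=\Gamma(\lambda)$ and $\gamma=\gamma(t)$, we have $\Psi_v(y)=\|y\|[(1-\Gamma)t+\Gamma\gamma]$. Separating the radial and tangential derivatives gives
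$$\|\nabla\Psi_v\|^2=\big[(1-\Gamma)t+\Gamma\gamma+\lambda\Gamma'(\gamma-t)\big]^2+(1-t^2)\big[1-\Gamma+\Gamma\gamma'\big]^2 .$$
The second term vanishes only if $t=\pm1$, or if $\Gamma=1$ and $t\le3/4$. In the first case $\gamma=t$. In the second, $\Gamma'=0$ and $\gamma=-1$. Either way, the first term equals one.

The expression is continuous in $(\lambda,t)$, and it is constant in $\lambda$ on $(0,1/2]$ and on $[1,\infty)$. Also $\nabla\Psi_v(0)=v$. By compactness, $\|\nabla\Psi_v\|\ge2c_0$ on the unit ball for an absolute $c_0>0$.

Now suppose some $\|x_j\|<1$, and take the first such $j$. Then $w(x_i)=0$ for $i<j$. As a function of $x_j$, the gate is $\chi_j=w(2x_j)$, which equals one on the support of $\ell$. So the $j$-th summand of $H_u$ is $\Psi_{u_j}(x_j)$.

Earlier summands do not depend on $x_j$. Later ones contribute $\sum_{l>j}2\chi_l\,(u_l^\top\ell(x_l))\,\nabla_{x_j}\chi_l$ to the gradient. This has norm $O(h)$, since at most one gate is nonzero. For small $h_0$ we obtain $\|\nabla H_u\|\ge c_0$, a contradiction.

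Hence every $\|x_j\|\ge1$. Each summand is then at most $2$ if $x_j\in\mathcal K_{u_j}$, and at most $-1$ otherwise. The claim follows from $H_u(x)\ge0$. ∎

### D.2 The MDP

Recall $\beta=\sqrt{\mathcal E}$ and $\eta=\sqrt\varepsilon$. Let $c>0$ be a small absolute constant, chosen after $h_0$. Let $d$ be the largest odd integer with $c^2c_0\beta/(18\sqrt d)>\eta$, and set
$$T=\lfloor\Delta\sqrt d/\mathcal E\rfloor,\qquad h=h_0\max\{1/(\beta L),\,1/\sqrt d\}.$$
For $C_1$ large enough, $d$ exceeds any required absolute constant, and
$$d\asymp\mathcal E/\varepsilon,\qquad 1\le T\le\sqrt d,\qquad Td\asymp\mathcal N,\qquad (\beta h)^{-2}\asymp\min\{L^2,\varepsilon^{-1}\}. \tag{8}$$
The policy parameter is $\theta=\beta x$, with $\theta_0=0$.

For a uniform sign vector $\xi\in\{\pm1\}^d$ and $v\in\mathcal U$, let $\kappa=\mathbb E|v^\top\xi|$. It does not depend on $v$, and the second and fourth moments give $1/2\le\kappa\le1$. By symmetry,
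$$\mathbb E[\xi\mid\operatorname{sign}(v^\top\xi)]=\kappa v\operatorname{sign}(v^\top\xi). \tag{9}$$

We next define a random *type* $\xi$, a second type $\zeta=\zeta_u(\xi)$, and known functions $f_\xi,g_\zeta$ of $\theta$. Choose one of three branches uniformly. Both types record the branch.

- **Linear branch.** Draw independent uniform $\xi_1,\dots,\xi_T\in\{\pm1\}^d$, and let $\zeta_j=\operatorname{sign}(u_j^\top\xi_j)$. Put
$$f_\xi=\frac{c\beta}{\sqrt d}\sum_j\chi_j\,\xi_j^\top\ell(x_j),\qquad g_\zeta=c\beta\sum_j\zeta_j\chi_j .$$
- **Cone branch.** Draw $\xi=(j,\sigma)$ uniformly from $[T]\times\{\pm1\}^{\mathcal U}$, and let $\zeta=\sigma_{u_j}$. Put
$$f_\xi=c\beta\sum_{v\in\mathcal U}\sigma_vB_v(x_j),\qquad g_\zeta=\frac{c\beta\kappa T}{\sqrt d}\,\zeta .$$
- **Radial branch.** Draw $\xi=j$ uniformly from $[T]$. The type $\zeta$ carries no further data. Put $f_\xi=-c\beta R(x_j)$ and $g_\zeta=c\beta\kappa T/\sqrt d$.

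The marginal laws of $\xi$ and $\zeta$ do not depend on $u$.

The MDP has actions $\pm1$ and three layers arranged in a cycle. At each step, independently of the action, it stays in its current state with probability $1/2$. Otherwise it advances as follows.

- **Layer 0.** The state is $\xi$, and $\pi_\theta(a|\xi)=(1+af_\xi)/2$. The chain advances to $(\zeta_u(\xi),a,i)$, where the tag $i$ is uniform on $[10N^2]$.
- **Layer 1.** The policy is uniform. The chain advances from $(\zeta,a,i)$ to $(\zeta,a)$.
- **Layer 2.** The policy is $\pi_\theta(b|\zeta,a)=(1+bg_\zeta)/2$, and action $b$ earns reward $ab$. The chain advances to a fresh type $\xi$.

All other rewards are zero. The states of layer 1 are named by integers through a bijection $\varpi$. An instance is a pair $(u,\varpi)$. All instances share the same state names, rewards and policy class.

The chain is irreducible. From any state, with probability at least $1/8$, it is at a freshly drawn type after three steps. Its distance to stationarity is therefore at most $(7/8)^{\lfloor t/3\rfloor}\le2(0.96)^t$.

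Each layer has stationary mass $1/3$. Using (9) and the disjointness of the gates,
$$J(\theta)=\tfrac13\mathbb E[f_\xi g_\zeta]=\frac{c^2\beta^2\kappa}{9\sqrt d}\,H_u(\theta/\beta). \tag{10}$$

We now check the remaining assumptions. By §D.1, $f_\xi$ and $g_\zeta$ have values $O(c\beta)$, gradients $O(c)$ and Hessians $O(c/(\beta h))$ in $\theta$. For small $c$, their values are at most $1/2$ in magnitude. The scores, such as $a\nabla f_\xi/(1+af_\xi)$, then have norm at most one and are $L$-Lipschitz. By (10), $\|\nabla^2J\|=O(c^2/(h\sqrt d))\le1$, and the initial gap is at most $T\mathcal E/\sqrt d\le\Delta$.

Take as the only feature the indicator of layer 0. Then $A_\theta=1/6$ and $\omega^*(\theta)=-2J(\theta)$. The expected reward in each state has magnitude at most $c\beta$, so mixing gives $\|V_\theta\|_\infty=O(c\beta)$. Hence $\|V_\theta-\phi\,\omega^*(\theta)\|_\infty\le\beta$, and $\mathcal E_{\rm approx}\le\mathcal E$.

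Finally, the choice of $d$, equation (10) and Lemma D.1 show that
$$\text{every $\varepsilon$-solution has } x_j\in\mathcal K_{u_j}\text{ for at least } T/3\text{ indices } j. \tag{11}$$

### D.3 Reduction to Two Coins

Draw $u$ and $\varpi$ uniformly and independently. Each transition involves at most one state of layer 1. The tags in $N$ samples are distinct except with probability at most $1/20$. At that cost in total variation, we may draw them without replacement. Exposing $\varpi$ only as needed then shows that each observed layer-1 name is a uniform unused integer, independent of its content.

The only remaining part of a transition whose law depends on $u$ is a pair $(\zeta,a)$ seen in layer 2. The type $\xi$ that produced this pair never appears in the same transition. Consider two independent $\pm1$ coins $Y$ and $Y'$ with
$$\mathbb EY=\frac{c\beta\kappa}{\sqrt d}\sum_j\chi_j\,u_j^\top\ell(x_j),\qquad \mathbb EY'=\frac{c\beta}{T}\sum_jB_{u_j}(x_j).$$
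They suffice to simulate $(\zeta,a)$. First draw $\zeta$ from its known law, and then proceed by branch:

- In the linear branch, set $a=\zeta_jY$ if gate $j$ is nonzero, and draw $a$ uniformly if no gate is. This is correct by (9).
- In the cone branch, set $a=\zeta Y'$.
- In the radial branch, the law of $a$ is known.

The given algorithm therefore yields one that observes only $(Y,Y')$ for each sample. Its output satisfies the conclusion of (11) with probability at least $2/5$. Fix its internal randomness so that this remains true.

### D.4 Number of Critic Calls

Given the sums of the two coins over a batch, their orderings are uniform and independent of $u$. They can be generated internally, and we fix this randomness too. Each call then has at most $(N+1)^2$ possible answers, so the algorithm has at most $(N+1)^{2M}$ possible outputs.

Since the cones are disjoint, a fixed output satisfies the conclusion of (11) for at most a fraction $2^T|\mathcal U|^{-T/3}$ of the vectors $u$. Hence
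$$\tfrac25\le(N+1)^{2M}\,2^Te^{-Td/384}.$$
For large $d$, this gives $M\log(N+1)\ge Td/1000$. The first bound follows from (8).

### D.5 Number of Samples

Return to the deterministic algorithm of §D.3, and pad its run to exactly $N$ queries. Say that a query *visits* block $j$ if $\chi_j\ne0$ there. Let $N_j$ count these visits, so that $\sum_jN_j\le N$. Put
$$n=\lfloor2^{-29}d^3/(\beta h)^2\rfloor .$$
We claim that the output $\widehat x$ satisfies, for every $j$,
$$\Pr\big(\widehat x_j\in\mathcal K_{u_j},\ N_j\le n\big)\le(N+1)e^{-d/256}. \tag{12}$$

Fix $u_i$ for all $i\ne j$. For $v\in\mathbb R^d$ with $\|v\|\le513$, let $P_v$ be the law of the answers in the following modified experiment.

- The term $B_{u_j}(x_j)$ is deleted from $\mathbb EY'$.
- On the first $n$ visits to block $j$, we set $\mathbb EY_t=v^\top p_t$, where $p_t=c\beta\kappa d^{-1/2}\chi_j\ell(x_j)$.
- On later visits to block $j$, we set $\mathbb EY_t=0$.

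Here $\|p_t\|\le\beta h/\sqrt d$, so $513\|p_t\|\le1/4$ for large $d$.

For $v\in\mathcal U$, let $E_v$ be the event that some query or the output has its $j$-th block in $\mathcal K_v$. When $u_j=v$, the true and modified experiments can be coupled to agree until a query enters that cone or makes visit number $n+1$. Thus the event in (12), conditioned on $u_j=v$, has probability at most $P_v(E_v)$.

Fix an answer sequence $y$. It determines every $p_t$. Let $\nu$ be uniform on the ball of radius $512$ in $\mathbb R^d$. Then
$$\frac{P_{v+\nu}(y)}{P_v(y)}=\prod_t\Big(1+\frac{y_t\,\nu^\top p_t}{1+y_t\,v^\top p_t}\Big),$$
where the product runs over at most $n$ visits and $y_t$ is the value of $Y_t$. Apply Jensen's inequality, the bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $\mathbb E\nu=0$. This gives
$$\log\mathbb E_\nu\frac{P_{v+\nu}(y)}{P_v(y)}\ge-4n\cdot\frac{512^2}{d}\cdot\frac{\beta^2h^2}{d}\ge-\frac d{512}.$$

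Let $\overline P$ be the average of $P_{v'}$ over the ball $\|v'\|\le513$. Comparing volumes gives $\mathbb E_\nu P_{v+\nu}\le(513/512)^d\,\overline P$. Hence $P_v\le e^{d/256}\,\overline P$ for every $v\in\mathcal U$.

Each answer sequence belongs to at most $N+1$ of the events $E_v$. Therefore
$$\frac1{|\mathcal U|}\sum_{v\in\mathcal U}P_v(E_v)\le e^{d/256}\,\frac{N+1}{|\mathcal U|}\le(N+1)e^{-d/256},$$
which proves (12).

Now suppose $N\le nT/12$. At most $T/12$ blocks have $N_j>n$. On success, at least $T/4$ blocks therefore satisfy the event in (12). By Markov's inequality, the success probability is at most $4(N+1)e^{-d/256}$.

By (8), $N=O(\varepsilon^{-9/2})$, while $d$ is at least a constant multiple of $C_1\log(1/\varepsilon)$. For large $C_1$ the success probability is below $2/5$, a contradiction. Hence
$$N>\frac{nT}{12}\asymp\mathcal N\Big(\frac{\mathcal E}{\varepsilon}\Big)^2\min\{L^2,\varepsilon^{-1}\}.\qquad∎$$

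## E Proof of Corollary 4.4

For the upper bound, run Algorithm 1 with $\mathcal E=1$, the first probe, and the reset $q=0$. The proofs in §C apply unchanged, with $\Delta\le2K$. Rewards are not needed. Values of $J$ are used only in the probes, where accuracy $\tau^2/(4K2^p)$ suffices.

For the lower bound, use the objective (10) with $\mathcal E=\Delta=L=1$. Let $\Upsilon_\theta$ return either $(\xi,a)$ or $(\zeta,b)$, each with probability $1/2$, and let $\psi_\theta$ be the corresponding score. This law does not depend on $u$. Conditions (1) hold with $K=1$ and
$$Q_\theta(\xi,a)=\tfrac23\,a\,g_{\zeta_u(\xi)},\qquad Q_\theta(\zeta,b)=\tfrac23\,b\,\mathbb E[f_\xi\mid\zeta].$$
All information about $u$ thus comes from the evaluations. With $M$ evaluations of $B$ bits each, the count in §D.4 gives $2^{MB}\,2^Te^{-Td/384}\ge1/2$. Hence $MB=\Omega(Td)=\Omega(\varepsilon^{-3/2})$. ∎
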